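# Uniform Non-Iterative Recovery from Heavy-Tailed Nonlinear Observations using Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether one Gaussian matrix and one projection suffice to recover every signal in the range of a generative model, when the observations follow a single index model with an unknown link. For an $L$-Lipschitz model with $k$-dimensional inputs, Liu and Liu obtained a rate of order $\sqrt{(k\log L)/m}$ from $m$ measurements. Their theorem concerns one fixed signal, needs four moments, and has polynomially small failure probability. We show that once the largest observations are discarded, this rate holds for all signals simultaneously, under any moment above the second, with exponentially small failure probability, and in spite of adversarial outliers. The link may be any monotone function, or any almost everywhere continuous one, whose regularity then enters only through the logarithm. The theorem extends to arbitrary prior sets and loses no logarithmic factor against the non-uniform Gaussian width bound, which answers a question of Abdalla, Balan and Chen. We also prove a matching lower bound for noisy 1-bit and cubic measurements.

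## 1. Introduction

Compressed sensing (CS) recovers a structured vector $\mathbf x\in\mathbb R^n$ from $m\ll n$ measurements taken with a matrix $\mathbf A=[\mathbf a_1,\dots,\mathbf a_m]^T$. A guarantee is *non-uniform* if it holds with high probability for each fixed signal, and *uniform* if one draw of the measurements serves all signals. A sensing device is built once and then reused, so uniform guarantees are the ones that describe it. In linear CS the two kinds have the same order. We study whether this remains so for nonlinear observations and generative priors, and first recall what is known about each.

### 1.1 Nonlinear Measurement Models

In the single index model (SIM),
$$y_i=f_i(\langle\mathbf a_i,\mathbf x\rangle),\qquad i=1,\dots,m,\tag{1}$$
where $\|\mathbf x\|_2=1$, the $\mathbf a_i$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf I_n)$, and the $f_i$ are i.i.d. copies of an unknown random link $f$, independent of $\mathbf A$. For $g\sim\mathcal N(0,1)$ independent of $f$, put
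$$\mu=\mathbb E[f(g)g],\qquad \xi^2=\mathbb E[f(g)^2].\tag{2}$$
The target is $\mu\mathbf x$, and we assume $\mu\ne0$.

Non-uniform bounds in terms of local Gaussian width were proved by Plan, Vershynin and Yudovina [5] for the projection of $\frac1m\mathbf A^T\mathbf y$ onto the prior set, and by Plan and Vershynin [6] for the generalized Lasso. Genzel and Stollenwerk [4] gave uniform versions, but for discontinuous links their general theorem yields only an $m^{-1/4}$ rate in sparse recovery.

Abdalla, Balan and Chen [3] reduced this loss to a logarithm. They assume sub-Gaussian observations and piecewise Lipschitz links with bounded, separated jumps. For $k$-sparse signals and $d=k\log(en/k)$, their rate is $\sqrt{(d+k\log(m/d))/m}$, against $\sqrt{d/m}$ for a fixed signal. They ask whether a logarithmic gap really exists [3, Section 2.3], and rule it out for sparse signals with the sign link.

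### 1.2 Inverse Problems using Generative Models

Following Bora et al. [7], let the prior be the range of an $L$-Lipschitz map $G$ defined on a ball of radius $r$ in $\mathbb R^k$. SIMs with such priors were analyzed in [8, 9]. Liu and Liu [1] studied the estimator *OneShot*, which projects $\frac1m\mathbf A^T\mathbf y$ onto the range. Their main theorem assumes $\mathbb E f(g)^4<\infty$ and states that, for a fixed signal and suitably small $\delta$,
$$\|\hat{\mathbf x}-\mu\mathbf x\|_2=O\Big(\xi\sqrt{k\log(Lr/\delta)/m}\Big).\tag{3}$$
For a fixed link, the bound on the failure probability includes terms of order $1/m$ and $1/(k\log(Lr/\delta))$. They leave a matching lower bound open.

The closest uniform result is that of Chen, Scarlett, Ng and Liu [2]. It shows that the generalized Lasso reaches accuracy $\varepsilon$ from $\tilde O(k/\varepsilon^2)$ measurements, with a logarithmic factor that involves $n$. Its assumptions on the link are essentially those of [3]. In particular, neither [2] nor [3] covers the cubic model of [1].

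### 1.3 Contributions

- We prove a uniform guarantee for a trimmed form of OneShot (Theorem 1). It allows heavy tails, adversarial outliers, and links far rougher than those of [2, 3].
- We show that there is no logarithmic gap for any link in the class of [3]. This holds for the original OneShot and for the algorithms of [3] (Corollary 1).
- For a fixed signal, we need no continuity and only two moments, and the failure probability is exponential in the number of discarded observations (Theorem 2).
- We give a matching lower bound (Theorem 3). We also show that our outlier term is sharp, and that neither trimming nor continuity can simply be dropped (Proposition 1).

Several ingredients come from earlier work. The orthogonal decomposition of the Gaussian rows is from [5]. Responses are truncated in [9, 10], and comparing trimming with clipping is a standard device for trimmed means [11]. Passing from a signal to a net point by order statistics follows [12, 13, 3]. What we add is a chaining argument that needs only Hölder increments in $L^p$, and that is continued below the target accuracy.

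## 2. Problem Formulation

This section fixes the notation, the assumptions, and the estimator.

### 2.1 Notation

The letters $C,c$ denote positive absolute constants, and $C_q$ depends only on $q$. Their values may change between lines. The Euclidean ball of radius $a$ is $B_2^n(a)$, and $\mathbf A_I$ consists of the rows of $\mathbf A$ indexed by $I$. We write $f(\mathbf A\mathbf x)$ for the vector in (1).

The Gaussian width of $U$ is $w(U)=\mathbb E\sup_{\mathbf v\in U}\langle\mathbf g,\mathbf v\rangle$, where $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_n)$. The least size of a $t$-net of $U$ inside $U$ is $N(U,t)$. All suprema are assumed measurable.

### 2.2 Setup

Let $\mathcal K\subseteq\mathbb R^n$ be closed, and let $\mathcal X$ be a nonempty set of unit vectors with $\mu\mathcal X\subseteq\mathcal K$. The main case is $\mathcal K=\mathcal R(G):=G(B_2^k(r))$. For an integer $s\le m$, we observe
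$$\mathbf y=f(\mathbf A\mathbf x)+\mathbf e+\mathbf o,\qquad \|\mathbf e\|_2\le\nu\sqrt m,\quad\|\mathbf o\|_0\le s/2.\tag{4}$$
An adversary may choose $\mathbf x,\mathbf e,\mathbf o$ after seeing $\mathbf A$ and the $f_i$.

Fix an accuracy $\varepsilon\in(0,1/e]$, and let $\operatorname{osc}_t(f,a)=\sup_{|b|\le t}|f(a+b)-f(a)|$. We assume that for some $q>2$, $\sigma>0$ and $\Lambda\ge1$,
$$\|f(g)\|_{L^q}\le\sigma,\tag{5}$$
$$\mathbb E\min\{\operatorname{osc}_t(f,g)/\sigma,\ 1/\varepsilon\}\le\Lambda t+\varepsilon^2\qquad\text{for }0<t\le1/\Lambda.\tag{6}$$
Note that $|\mu|\le\xi\le\sigma$. Given (5), condition (6) holds in each of the following cases.

- *Monotone links*, with $\Lambda=3$. After a change of sign, each realization is nondecreasing. For $t\le1$,
$$\mathbb E[f(g+t)-f(g-t)]=e^{-t^2/2}\,\mathbb E[f(g)(e^{tg}-e^{-tg})]\le2\xi\sqrt{\sinh t^2}\le3\sigma t.$$
This includes the noisy 1-bit link $\operatorname{sign}(t+\zeta)$ and the noisy cubic link $t^3+\zeta$.
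- *The links of* [2, 3], with $\Lambda$ independent of $\varepsilon$. If $f$ is $\gamma$-Lipschitz between $\beta$-separated jumps of size at most $\tau$, then $\mathbb E\operatorname{osc}_t(f,g)\le\gamma t+C\tau(1+1/\beta)t$.
- *Every link that is almost surely continuous at $g$*, with $\Lambda=\Lambda(f,\varepsilon)$. By bounded convergence, the left side of (6) is at most $\varepsilon^2$ for all small $t$.

Let $\mathcal T_s$ replace the $s$ entries of largest magnitude by zero, and let $\mathcal P_{\mathcal K}$ return a nearest point of $\mathcal K$. Ties are broken arbitrarily. Our estimator is
$$\hat{\mathbf x}=\mathcal P_{\mathcal K}\Big(\frac1m\mathbf A^T\mathcal T_s\mathbf y\Big).\tag{7}$$
The case $s=0$ is OneShot. For $s\ge1$ we write $\eta=s/m$ and $\lambda=\log(e/\eta)$.

To measure the prior at resolution $\delta>0$, define
$$V=\overline{\operatorname{conv}}\Big\{\frac{\pm\mathbf h}{\max\{\|\mathbf h\|_2,\delta\}}:\mathbf h\in\mathcal K-\mu\mathcal X\Big\},\qquad\omega=w(V).\tag{8}$$
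The seminorm $\|\mathbf z\|_V=\sup_{\mathbf v\in V}\langle\mathbf z,\mathbf v\rangle$ is at most $\|\mathbf z\|_2$.

## 3. Main Theorem

The following theorem is our uniform guarantee for (7).

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $f$ satisfy (5) and (6), let $0<\delta\le|\mu|\varepsilon/\Lambda$, and suppose that*
$$\varepsilon^2m\ge1+\omega^2+\log N(\mathcal X,1/\Lambda),\qquad C_0\varepsilon^2\log^2(1/\varepsilon)\le\eta\le1.\tag{9}$$
*Then, with probability at least $1-14e^{-\varepsilon^2m}$, for all $\mathbf x\in\mathcal X$ and all $\mathbf y$ of the form (4),*
$$\|\hat{\mathbf x}-\mu\mathbf x\|_2\le C_q\sigma\Big(\varepsilon+\eta^{1-1/q}\sqrt{\log(e/\eta)}\Big)+8\nu.\tag{10}$$
*For the smallest $s$ allowed by (9), the right side is at most $C_q\sigma\varepsilon+8\nu$. The first condition in (9) holds if either*

*(a) $\mathcal K=\mathcal R(G)$ and $\varepsilon^2m\ge Ck\log(e+Lr/\delta)$, or*

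*(b) $\mathcal K$ is arbitrary and $\varepsilon^2m\ge C(1+\omega^2)\log(e\Lambda)$.*

Case (a) gives the rate (3) for all signals at once, with $C_q\sigma$ in place of $\xi$. It does not involve $n$, and the regularity of the link enters only through $\delta$.

Case (b) shows that uniformity costs a constant factor. Fix a link for which $\Lambda$ does not depend on $\varepsilon$, and take $\varepsilon$ to be a suitable multiple of $\delta+(1+\omega)/\sqrt m$. Once this quantity is small, and with $\nu=0$,
$$\sup_{\mathbf x\in\mathcal X}\|\hat{\mathbf x}-\mu\mathbf x\|_2=O\Big(\delta+\frac{1+\omega}{\sqrt m}\Big),$$
with a constant depending only on the link. For star-shaped $\mathcal K$ we have $\omega\le w((\mathcal K-\mathcal K)\cap B_2^n(\delta))/\delta$. So this has the order of the non-uniform bound in [5, Theorem 1.3].

As in [1], the projection is assumed to be exact.

### 3.1 Proof Outline of Theorem 1

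Since $\mu(\mathcal X-\mathcal X)\subseteq\mathcal K-\mu\mathcal X$ and $\delta\le|\mu|\varepsilon/\Lambda$, definition (8) gives
$$\Lambda(\mathbf x-\mathbf x')\in\max\{\Lambda\|\mathbf x-\mathbf x'\|_2,\ \varepsilon\}\,V\qquad\text{for all }\mathbf x,\mathbf x'\in\mathcal X.\tag{11}$$
The theorem reduces to the next lemma, in which $\mu=0$ is allowed.

**Lemma 1.** *Let $V\subseteq B_2^n(1)$ be any compact, convex, symmetric set of width $\omega$ that satisfies (11). Assume (5), (6) and (9). With probability at least $1-14e^{-\varepsilon^2m}$, for all $\mathbf x\in\mathcal X$ and all $\mathbf y$ of the form (4),*
$$\Big\|\frac1m\mathbf A^T\mathcal T_s\mathbf y-\mu\mathbf x\Big\|_V\le C_q\sigma\big(\varepsilon+\eta^{1-1/q}\sqrt\lambda\big)+4\nu.$$

The proof, given in the supplementary material, compares the data with a clipped link and avoids two logarithmic losses.

- A union bound over one fine net would lose a logarithm. By (6), the clipped link has Hölder increments in $L^p$ for some $p>2$, even if it jumps. We can therefore chain, and the costs of the scales are summable.
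- Passing from a signal to a net at scale $\varepsilon/\Lambda$ would lose another. We continue the chain to a scale smaller by a factor $\log(1/\varepsilon)$. Sudakov's inequality shows that the entropy grows only polylogarithmically, and the Hölder decay absorbs this growth.

### 3.2 Extensions of Theorem 1

Trimming is unnecessary for links of linear growth, meaning that
$$|f(t)|\le B(|t|+\zeta)\ \text{ for all }t,\qquad\text{where }\zeta=\zeta(f)\ge0\text{ and }\mathbb Ee^{\zeta^2}\le2.\tag{12}$$
The sub-Gaussian piecewise Lipschitz links of [2, 3] satisfy (12) for some $B$.

**Corollary 1.** *Under the hypotheses of Theorem 1, each statement below holds uniformly over $\mathcal X$ with probability at least $1-18e^{-\varepsilon^2m}$.*

*(i) If (12) holds and $\mathbf y=f(\mathbf A\mathbf x)$, then the estimator (7) with $s=0$ has error at most $C_q\sigma\varepsilon+CB\varepsilon^2\log^3(1/\varepsilon)$.*

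*(ii) The bounds in (10) and (i) hold, with larger constants, for any minimizer of $\|\mathbf A\mathbf p-\mathcal T_s\mathbf y\|_2$ over $\mathbf p\in\mathcal K$. After adding $2^{-t}\|\mathbf p_0-\mu\mathbf x\|_2$, they also hold for the iterates*
$$\mathbf p_{t+1}=\mathcal P_{\mathcal K}\big(\mathbf p_t-\tfrac1m\mathbf A^T(\mathbf A\mathbf p_t-\mathcal T_s\mathbf y)\big),\qquad\mathbf p_0\in\mathcal K.$$
*For these two methods in case (i), the parameters $\sigma,\Lambda,B$ may instead be those of the link $f(t)-\mu t$, at the price of adding $2\delta$.*

In both sparse settings of [3], $\omega^2+\log N(\mathcal X,1/\Lambda)\le Ck\log(en\Lambda/k)$. Thus, for every fixed link in their class, the generalized Lasso and iterative hard thresholding have uniform error $O(\sqrt{k\log(en/k)/m})$.

The least-squares estimator also handles rows with an unknown covariance $\boldsymbol\Sigma\succ0$. As in [6, 8], apply (ii) to $\mathbf A\boldsymbol\Sigma^{-1/2}$ and $\boldsymbol\Sigma^{1/2}\mathcal K$, measuring signals and errors in the norm $\|\boldsymbol\Sigma^{1/2}\cdot\|_2$.

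For a fixed signal, we can dispense with (6) and allow representation error.

**Theorem 2.** *Let $f$ be any link with $\xi<\infty$, and fix a unit vector $\mathbf x$. Let $\mathcal K=\mathcal R(G)$, $\delta>0$, $\kappa=k\log(e+Lr/\delta)$, $m\ge C\kappa$ and $1\le s\le m$. With probability at least $1-9e^{-s/4}$, for all $\mathbf y$ of the form (4),*
$$\|\hat{\mathbf x}-\mu\mathbf x\|_2\le C\Big(\xi\sqrt{\kappa/m}+\xi\sqrt{\eta\lambda}+\delta+\nu+\operatorname{dist}(\mu\mathbf x,\mathcal K)\Big).$$
*Under (5), the statement also holds with $C_q\sigma\sqrt\eta$ in place of $\xi\sqrt{\eta\lambda}$.*

Under (5), and when $\kappa\ge\sigma^2/\xi^2$, the choice $s=\lceil\kappa\xi^2/\sigma^2\rceil$ gives (3), including the factor $\xi$. The failure probability is then at most $9e^{-\kappa\xi^2/(4\sigma^2)}$, compared with order $1/\kappa$ in [1].

## 4. Lower Bounds

### 4.1 The Statistical Rate

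Lower bounds are known for generative priors with linear [14, 15] and 1-bit [16] measurements, and for sparse binary SIMs [17]. We use the familiar packing approach, placing the packing at the scale of the error. Let $P_{\mathbf x}$ be the law of $(\mathbf a_1,y_1)$ in (1).

**Theorem 3.** *Suppose that $\mathrm{KL}(P_{\mathbf x}\|P_{\mathbf x'})\le\Gamma\|\mathbf x-\mathbf x'\|_2^2$ for all unit vectors $\mathbf x,\mathbf x'$. Let*
$$0<\delta\le\min\Big\{\frac{|\mu|}2,\frac{Lr}{64}\Big\},\qquad n\ge1+8k\log\frac{Lr}\delta,\qquad m\le\frac{\mu^2k\log(Lr/\delta)}{96\,\Gamma\delta^2}.$$
*Then there is an $L$-Lipschitz $G:B_2^k(r)\to\mathbb R^n$ with the following property. For every estimator, even one that knows the law of $f$, some unit vector $\mathbf x$ with $\mu\mathbf x\in\mathcal R(G)$ satisfies $\mathbb P(\|\hat{\mathbf x}-\mu\mathbf x\|_2\ge\delta)\ge1/2$.*

Consider $\mathcal N(0,\varsigma^2)$ noise. The 1-bit model has $\Gamma=1/(2\varsigma^2)$ by data processing. The cubic model has $\Gamma=27/(2\varsigma^2)$, because standard normals with correlation $\varrho$ satisfy
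$$\mathbb E(g^3-g'^3)^2=12(1-\varrho^3)+18(1-\varrho)\le54(1-\varrho).$$
For both models, with $\varsigma>0$ fixed and in the range above, the worst-case sample complexity for accuracy $\delta$ is therefore $\Theta(k\log(Lr/\delta)/\delta^2)$. It is the same for uniform and non-uniform recovery.

### 4.2 Outliers, Trimming and Continuity

**Proposition 1.**

*(a) Let $1\le s\le m$ and fix a unit vector $\mathbf x$. There are two monotone links satisfying (5) with $\sigma=2$ whose targets $\mu\mathbf x$ are at least $c\eta^{1-1/q}\sqrt\lambda$ apart, and for which, with probability at least $7/8$, one vector $\mathbf y$ satisfies (4) with $\nu=0$ under both links.*

*(b) Let $f(t)=t^3$, $\mathcal K=B_2^k(3)\times\{\mathbf 0\}$ and $Ck\le m\le k^2/C$. With probability at least $0.9$, untrimmed OneShot has error at least $2$ on some unit vector $\mathbf x\in\mathcal K/3$.*

*(c) There is a bounded deterministic link with $\mu>0$ such that, if $\mathcal X$ is a great circle, every estimator almost surely has uniform error at least $\mu$, for every $m$.*

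By (a), no estimator that is ignorant of the link can improve the outlier term in (10). In example (b), the trimmed estimator reaches any fixed accuracy uniformly with $O(k)$ measurements.

## 5. Conclusion and Future Work

We showed that a single projection of trimmed data recovers all signals at the non-uniform rate, and that this rate is optimal for noisy 1-bit and cubic measurements. Our results are theoretical, and the constants were not optimized. Remaining questions include 1) the exact uniform rate under only two moments, 2) non-Gaussian measurement matrices, and 3) generative models for which the projection can provably be computed efficiently.

# Supplementary Material

## A. Overview

Appendix B proves Theorem 1. Appendices C and D prove its extensions, and Appendix E proves the lower bounds.

## B. Proof of Theorem 1 (Uniform Recovery Guarantee)

### B.1 Auxiliary Results for Proving Theorem 1

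We use the following standard facts [18, 19].

- **(F1) Gaussian concentration.** If $F$ is an $a$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F>\mathbb EF+a\sqrt{2u})\le e^{-u}$.
- **(F2) Sudakov and Dudley.** A $t$-separated subset of $U$ has at most $\exp(Cw(U)^2/t^2)$ points. Also, $w(U)\le C\int_0^\infty\sqrt{\log N(U,t)}\,dt$.
- **(F3) Chevet–Gordon.** If $U\subseteq B_2^n(a)$, then $\mathbb E\sup_{\mathbf v\in U}\|\mathbf A_I\mathbf v\|_2\le w(U)+a\sqrt{|I|}$.
- **(F4) Bernstein.** Let $X_i$ be i.i.d. with $\mathbb E|X_1|^l\le\frac{l!}2vb^{l-2}$ for all integers $l\ge2$. Then $|\frac1m\sum_iX_i-\mathbb EX_1|\le\sqrt{2vu/m}+bu/m$ with probability at least $1-2e^{-u}$.
- **(F5) Chernoff.** For i.i.d. $X_i\in[0,1]$, we have $\sum_iX_i\le2m\mathbb EX_1+u$ with probability at least $1-e^{-u}$.

**Lemma 2.** *Let $U\subseteq B_2^n(a)$, and let $1\le j\le m$ be an integer. With probability at least $1-e^{-j}$,*
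$$\|\mathbf A_I\mathbf v\|_2\le w(U)+3a\sqrt{j\log(em/j)}\qquad\text{for all }\mathbf v\in U,\ |I|\le j.$$

*Proof.* Combine (F3) and (F1) with $u=2j\log(em/j)$. Then take a union bound over the at most $(em/j)^j$ sets of size $j$. ∎

Suppose that $\omega^2\le m$ and $s\ge1$. By Lemma 2, the following event $\mathcal E$ has probability at least $1-2e^{-s}$:
$$\|\mathbf A\mathbf v\|_2\le4\sqrt m\quad\text{and}\quad\|\mathbf A_I\mathbf v\|_2\le R:=\omega+3\sqrt{s\lambda}\qquad\text{for all }\mathbf v\in V,\ |I|\le s.$$

**Lemma 3.** *Let $\mathbf y=\mathbf b+\mathbf z+\mathbf e+\mathbf o$, where $\|\mathbf b\|_\infty,\|\mathbf z\|_\infty\le T$, $\|\mathbf z\|_1\le Ts$, $\|\mathbf e\|_2\le\nu\sqrt m$ and $\|\mathbf o\|_0\le s$. On $\mathcal E$,*
$$\frac1m\|\mathbf A^T(\mathcal T_s\mathbf y-\mathbf b)\|_V\le\frac{8T\sqrt s\,R}m+4\nu.$$

*Proof.* Let $S$ be the trimmed set, and let $Q$ be a set of size $s$ containing the support of $\mathbf o$. Choose a bijection $\pi:Q\setminus S\to S\setminus Q$. The $i$-th entry of $\mathcal T_s\mathbf y-\mathbf b$ has magnitude at most

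- $T$, if $i\in S$;
- $|y_{\pi(i)}|+T\le3T+|e_{\pi(i)}|$, if $i\in Q\setminus S$;
- $|z_i|+|e_i|$, otherwise.

Each entry of $\mathbf e$ appears at most once in this list. Hence $\mathcal T_s\mathbf y-\mathbf b=\mathbf z'+\mathbf e'$ with $\|\mathbf z'\|_\infty\le3T$, $\|\mathbf z'\|_1\le5Ts$ and $\|\mathbf e'\|_2\le\nu\sqrt m$.

For $\mathbf v\in V$, the $s$ largest entries of $\mathbf A\mathbf v$ in magnitude have $\ell_1$-norm at most $\sqrt sR$. Every other entry has magnitude at most $R/\sqrt s$. So $\langle\mathbf z',\mathbf A\mathbf v\rangle\le8T\sqrt sR$, while $\langle\mathbf e',\mathbf A\mathbf v\rangle\le4\nu m$. ∎

**Lemma 4.** *Let $\mathbf P$ be an orthogonal projection of rank at most two, and put $\mathbf P^\perp=\mathbf I_n-\mathbf P$. Let $(b_i,\mathbf a_i)$ be i.i.d. copies of $(b,\mathbf a)$, where $|b|\le T$ and $(b,\mathbf P\mathbf a)$ is independent of $\mathbf P^\perp\mathbf a$. Let $p>2$, $p'=p/(p-2)$ and $u>0$. With probability at least $1-6e^{-u}$,*
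$$\Big\|\frac1m\sum_ib_i\mathbf a_i-\mathbb E[b\mathbf a]\Big\|_V\le C\Big(\|b\|_{L^2}+T\sqrt{\frac um}\Big)\frac\omega{\sqrt m}+C\sqrt{p'}\Big(\|b\|_{L^p}\sqrt{\frac um}+\frac{Tu}m\Big).$$

*Proof.* Given the $b_i$, the vector $\sum_ib_i\mathbf P^\perp\mathbf a_i$ is distributed as $(\sum_ib_i^2)^{1/2}\mathbf P^\perp\mathbf g$. Jensen's inequality gives $\mathbb E\|\mathbf P^\perp\mathbf g\|_V\le\omega$. By (F5) and (F1), with probability at least $1-2e^{-u}$,
$$\Big\|\sum_ib_i\mathbf P^\perp\mathbf a_i\Big\|_V\le\big(2m\|b\|_{L^2}^2+T^2u\big)^{1/2}\big(\omega+\sqrt{2u}\big).$$

Next, let $g$ be a coordinate of $\mathbf P\mathbf a$ in an orthonormal basis of the range of $\mathbf P$. For $l\ge2$, Hölder's inequality and the bounds $\|g\|_{L^{lp'}}\le\sqrt{lp'}$ and $l^{l/2}\le l!$ give
$$\mathbb E|bg|^l\le T^{l-2}\|b\|_{L^p}^2(lp')^{l/2}\le\frac{l!}2\big(2p'\|b\|_{L^p}^2\big)\big(T\sqrt{p'}\big)^{l-2}.$$
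Apply (F4) to each of the at most two coordinates, and add the bounds. ∎

Given $T$, let $\bar f=\max\{-T,\min\{f,T\}\}$ and $\bar\mu=\mathbb E[\bar f(g)g]$.

**Lemma 5.** *If $q\ge2$ and $\mathbb P(|f(g)|>T)\le\eta$, then $|\mu-\bar\mu|\le C\|f(g)\|_{L^q}\,\eta^{1-1/q}\sqrt\lambda$.*

*Proof.* Let $H=\{|f(g)|>T\}$. From $g^2\le4\lambda+4e^{g^2/4-\lambda}$ we get $\mathbb E[g^2\mathbf 1_H]\le C\eta\lambda$. By Hölder's inequality,
$$|\mu-\bar\mu|\le\mathbb E|f(g)g\mathbf 1_H|\le\|f(g)\|_{L^q}\,\|g\mathbf 1_H\|_{L^2}\,\eta^{1/2-1/q}.\qquad∎$$

### B.2 Proof of Theorem 1

Let $\mathbf z\in\mathbb R^n$, $\mathbf x\in\mathcal X$ and $\mathbf h=\mathcal P_{\mathcal K}(\mathbf z)-\mu\mathbf x$. Since $\mu\mathbf x\in\mathcal K$, optimality of the projection gives
$$\|\mathbf h\|_2^2\le2\langle\mathbf z-\mu\mathbf x,\mathbf h\rangle\le2\max\{\|\mathbf h\|_2,\delta\}\,\|\mathbf z-\mu\mathbf x\|_V.$$
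Therefore
$$\|\mathcal P_{\mathcal K}(\mathbf z)-\mu\mathbf x\|_2\le\max\{\delta,\ 2\|\mathbf z-\mu\mathbf x\|_V\}.\tag{13}$$
As $\delta\le\sigma\varepsilon$, Lemma 1 yields (10).

The smallest allowed $s$ has $\eta\le2C_0\varepsilon^2\log^2(1/\varepsilon)$. Since $q>2$, it satisfies
$$\eta^{1-1/q}\sqrt\lambda\le C\varepsilon^{2-2/q}\log^{5/2}(1/\varepsilon)\le C_q\varepsilon.$$

For (a), the map $\mathbf h\mapsto\mathbf h/\max\{\|\mathbf h\|_2,\delta\}$ is $(1/\delta)$-Lipschitz, being the projection of $\mathbf h/\delta$ onto the unit ball. The image of $\mathcal R(G)-\mathcal R(G)$ is symmetric and has a $t$-net of size at most $(1+4Lr/(\delta t))^{2k}$. By (F2),
$$\omega^2\le Ck\log(e+Lr/\delta),\tag{14}$$
even if $\mathcal K-\mathcal K$ is used in (8). A net of the latent ball also gives
$$N(\mathcal X,1/\Lambda)\le(1+4Lr\Lambda/|\mu|)^k\le(1+4Lr/\delta)^k.$$

For (b), let $t\ge1/\Lambda$ and $\mathbf x\in\mathcal X$. By (11), the points of $\mathcal X$ within distance $t$ of $\mathbf x$ lie in $\mathbf x+tV$. By (F2), they have a $(t/2)$-net of size at most $e^{C\omega^2}$. Starting from $t=2$ and halving repeatedly gives $\log N(\mathcal X,1/\Lambda)\le C\omega^2\log(e\Lambda)$. ∎

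### B.3 Proof of Lemma 1

Put $D=\varepsilon^2m\ge1$ and $\ell=\log(1/\varepsilon)\ge1$. By (9), we have $s\ge C_0D\ell^2$, $\varepsilon\le C_0^{-1/2}$ and $\lambda\le3\ell$. Clip the link at the level
$$T=300\,\sigma\max\Big\{\eta^{-1/q},\ \frac\varepsilon{\eta\sqrt\ell}\Big\}.$$
For $C_0\ge300^2$,
$$T\le\frac\sigma\varepsilon,\qquad\mathbb P(|f(g)|>T)\le\frac\eta{300},\qquad T\eta\sqrt\lambda\le C\sigma\big(\varepsilon+\eta^{1-1/q}\sqrt\lambda\big).\tag{15}$$
The vector $Z(\mathbf x)=\frac1m\mathbf A^T\bar f(\mathbf A\mathbf x)-\bar\mu\mathbf x$ has mean zero for every unit vector $\mathbf x$.

**Step 1: The nets.** Use the metric $d(\mathbf x,\mathbf x')=\Lambda\|\mathbf x-\mathbf x'\|_2$. Let $J$ be the least integer with $2^{-J}\le\varepsilon/\ell$, so that $2^J<2\ell/\varepsilon$ and $J\le C\ell$. By (9), $\mathcal X$ has a $1$-net $M_0$ with $\log|M_0|\le D$.

Given $M_{j-1}$, choose for each $\mathbf x^-\in M_{j-1}$ a maximal $2^{-j}$-separated subset of $\{\mathbf x\in\mathcal X:d(\mathbf x,\mathbf x^-)\le2^{1-j}\}$. By (11) and (F2), the logarithm of its size is at most
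$$C\omega^24^j\max\{2^{1-j},\varepsilon\}^2\le CD(1+\varepsilon^24^j).$$
The union $M_j$ of these subsets is a $2^{-j}$-net of $\mathcal X$. Assign to each $\mathbf x\in M_j$ one parent $\mathbf x^-$ from which it arose.

Summing over levels, there is an absolute constant $C_1$ such that
$$\log|M_j|+(j+1)D\le u_j:=C_1D(1+j+\varepsilon^24^j).$$
If $C_0$ is large enough, then
$$\sum_{j=0}^Ju_j\le CD\ell^2\le s/32.\tag{16}$$

**Step 2: Increments.** Let $p=(q+2)/2$ and $\alpha=\frac12(\frac1p-\frac1q)\in(0,\frac14)$. For $1\le j\le J$ and $\mathbf x\in M_j$, put
$$b=\bar f(\langle\mathbf a,\mathbf x\rangle)-\bar f(\langle\mathbf a,\mathbf x^-\rangle),\qquad\tau=2^{1-j}\in[\varepsilon^2,1].$$
By Chebyshev's inequality, $|\langle\mathbf a,\mathbf x-\mathbf x^-\rangle|$ exceeds $\sqrt\tau/\Lambda$ with probability at most $\tau$. Applying (6) with $t=\sqrt\tau/\Lambda$ gives
$$\mathbb E\min\{|b|/\sigma,1\}\le\tau+\sqrt\tau+\varepsilon^2\le3\sqrt\tau.$$
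Also $\|b\|_{L^q}\le2\sigma$. Split according to whether $|b|\le\sigma$, and use Hölder's inequality on the part where $|b|>\sigma$:
$$\mathbb E(|b|/\sigma)^p\le3\sqrt\tau+2^p(3\sqrt\tau)^{1-p/q}.$$
Hence $\|b\|_{L^p}\le C\sigma2^{-\alpha j}$. For $j=0$, the same bound holds for $b=\bar f(\langle\mathbf a,\mathbf x\rangle)$.

**Step 3: Chaining.** Apply Lemma 4 to each of these variables, with $2T$ in place of $T$ and $u=u_j\ge\omega^2$. Take $\mathbf P$ to project onto the span of $\mathbf x$ and $\mathbf x^-$, or of $\mathbf x$ alone when $j=0$. The total failure probability is at most $6\sum_je^{-(j+1)D}\le10e^{-D}$.

Summing along the ancestors of any $\mathbf x'\in M_J$ gives
$$\|Z(\mathbf x')\|_V\le C_q\sigma\varepsilon\sum_{j=0}^J2^{-\alpha j}\big(\sqrt{1+j}+\varepsilon2^j\big)+\frac{C_qT}m\sum_{j=0}^Ju_j.$$
The series $\sum_j2^{-\alpha j}\sqrt{1+j}$ converges, and
$$\varepsilon\sum_{j=0}^J2^{(1-\alpha)j}\le C\varepsilon(2\ell/\varepsilon)^{1-\alpha}\le C\varepsilon^\alpha\ell\le C/\alpha.$$
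Together with (16), this gives
$$\max_{\mathbf x'\in M_J}\|Z(\mathbf x')\|_V\le C_q(\sigma\varepsilon+T\eta).\tag{17}$$

**Step 4: Two events at the finest scale.** Apply Lemma 2 to $U=\varepsilon V\cap B_2^n(\varepsilon/\ell)$ with $j=\lfloor s/8\rfloor\ge D\ell^2$. With probability at least $1-e^{-D}$, for every $\mathbf h\in U$, the $j$-th largest of the numbers $|\langle\mathbf a_i,\mathbf h\rangle|$ is at most
$$\varepsilon\sqrt{D/j}+3(\varepsilon/\ell)\sqrt{3\ell}\le7\varepsilon/\sqrt\ell.\tag{18}$$

Set $t_*=7\varepsilon/(\Lambda\sqrt\ell)\le1/\Lambda$. For $\mathbf x'\in M_J$, define
$$W_i(\mathbf x')=\min\Big\{\frac{\operatorname{osc}_{t_*}(f_i,\langle\mathbf a_i,\mathbf x'\rangle)}T,\ 1\Big\}+\mathbf 1\big\{|f_i(\langle\mathbf a_i,\mathbf x'\rangle)|>T\big\}.$$
By (6) and (15),
$$\mathbb EW_i\le\frac\sigma T\Big(\frac{7\varepsilon}{\sqrt\ell}+\varepsilon^2\Big)+\frac\eta{300}\le\frac{9\eta}{300}\le\frac\eta{32}.$$
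Apply (F5) to $W_i/2$ with $u=s/16$, and take a union bound using (16). With probability at least $1-e^{-s/32}\ge1-e^{-D}$,
$$\sum_iW_i(\mathbf x')\le s/4\qquad\text{for all }\mathbf x'\in M_J.\tag{19}$$

**Step 5: From the net to all signals.** The events $\mathcal E$, (17), (18) and (19) hold together with probability at least $1-14e^{-D}$. Assume that they do.

Take $\mathbf x\in\mathcal X$, $\mathbf y$ as in (4), and $\mathbf x'\in M_J$ with $d(\mathbf x,\mathbf x')\le\varepsilon/\ell$. By (11), $\Lambda(\mathbf x-\mathbf x')\in U$. Call an index $i$ *bad* if
$$|\langle\mathbf a_i,\mathbf x-\mathbf x'\rangle|>t_*,\qquad\text{or}\quad W_i(\mathbf x')\ge1,\qquad\text{or}\quad o_i\ne0.$$
There are at most $s/8+s/4+s/2\le s$ bad indices.

Let $\mathbf b=\bar f(\mathbf A\mathbf x')$. If $i$ is not bad, then $b_i=f_i(\langle\mathbf a_i,\mathbf x'\rangle)$, and $z_i:=f_i(\langle\mathbf a_i,\mathbf x\rangle)-b_i$ satisfies $|z_i|\le TW_i(\mathbf x')\le T$. Set $z_i=0$ for bad $i$. Then $\|\mathbf z\|_1\le Ts$, and $\mathbf y-\mathbf b-\mathbf z-\mathbf e$ is supported on the bad indices.

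Lemma 3 therefore applies, with $R\le4\sqrt{s\lambda}$. It gives
$$\Big\|\frac1m\mathbf A^T\mathcal T_s\mathbf y-\mu\mathbf x\Big\|_V\le32T\eta\sqrt\lambda+4\nu+\|Z(\mathbf x')\|_V+|\bar\mu-\mu|+|\mu|\,\|\mathbf x-\mathbf x'\|_2.$$
The last term is at most $\sigma\varepsilon$. The others are bounded by (15), (17) and Lemma 5. ∎

## C. Proof of Corollary 1 (Other Estimators)

We work on the event of Step 5 above. By (11), $\mathcal X\subseteq\mathbf x_0+2V$ for any $\mathbf x_0\in\mathcal X$. Hence $w(\mathcal X)\le2\omega$.

**(i)** Let $s$ be the smallest integer allowed by (9). Lemma 2 gives $\|\mathbf A_I\mathbf x\|_2\le5\sqrt{s\lambda}$ for all $\mathbf x\in\mathcal X$ and $|I|=s$, except with probability $e^{-s}$.

Write $\zeta_i=\zeta(f_i)$. For each such $I$, Markov's inequality gives $\mathbb P(\sum_{i\in I}\zeta_i^2>3s\lambda)\le2^se^{-3s\lambda}$. So all these sums are at most $3s\lambda$, except with probability $e^{-s}$.

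By (12), the $s$-sparse vector $\mathbf y-\mathcal T_s\mathbf y$ then has Euclidean norm at most $7B\sqrt{s\lambda}$. On $\mathcal E$,
$$\frac1m\|\mathbf A^T(\mathbf y-\mathcal T_s\mathbf y)\|_V\le28B\eta\lambda\le CB\varepsilon^2\ell^3.$$
Combining this with Lemma 1,
$$\Big\|\frac1m\mathbf A^Tf(\mathbf A\mathbf x)-\mu\mathbf x\Big\|_V\le C_q\sigma\varepsilon+CB\varepsilon^2\ell^3.\tag{20}$$
Now apply (13).

**(ii)** The matrix deviation inequality [18, Section 9.1] states that for $U\subseteq B_2^n(a)$ and $u\ge1$, with probability at least $1-2e^{-u}$,
$$\sup_{\mathbf v\in U}\big|\|\mathbf A\mathbf v\|_2-\sqrt m\|\mathbf v\|_2\big|\le C\big(w(U)+a\sqrt u\big).$$
Apply it with $u=D$ to $U=(V\cup\mathcal X)+V$, for which $a=2$ and $w(U)\le3\omega+1$. By polarization, and for $C_0$ large enough,
$$\big\|(\tfrac1m\mathbf A^T\mathbf A-\mathbf I_n)\mathbf v\big\|_V\le C\varepsilon\le\tfrac14\qquad\text{for all }\mathbf v\in V\cup\mathcal X.\tag{21}$$

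Put $\Xi=\frac1m\|\mathbf A^T(\mathcal T_s\mathbf y-\mu\mathbf A\mathbf x)\|_V$, with $s=0$ in case (i). By (21), $\Xi$ exceeds the bound of Lemma 1, or of (20), by at most $C\sigma\varepsilon$. In case (i), we may alternatively bound $\Xi$ by applying (20) to the link $f(t)-\mu t$, whose own parameter $\mu$ is zero.

Let $\mathbf h$ be the error of a least-squares minimizer. If $\|\mathbf h\|_2\ge\delta$, then $\mathbf h/\|\mathbf h\|_2\in V$. By (21) and optimality,
$$\tfrac34\|\mathbf h\|_2^2\le\tfrac1m\|\mathbf A\mathbf h\|_2^2\le2\Xi\|\mathbf h\|_2.$$
So $\|\mathbf h\|_2\le\max\{\delta,3\Xi\}$.

For the iterates, let $\mathbf h_t=\mathbf p_t-\mu\mathbf x$. By (13) and (21),
$$\|\mathbf h_{t+1}\|_2\le\max\big\{\delta,\ \tfrac12\max\{\|\mathbf h_t\|_2,\delta\}+2\Xi\big\}\le\tfrac12\|\mathbf h_t\|_2+\delta+2\Xi.$$
Hence $\|\mathbf h_t\|_2\le2^{-t}\|\mathbf h_0\|_2+2\delta+4\Xi$. ∎

## D. Proof of Theorem 2 (A Fixed Signal)

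Form $V$ from $\mathcal K-\mathcal K$ in (8). Then $\omega^2\le C\kappa\le m$ by (14), and (13) holds with any point of $\mathcal K$ in place of $\mu\mathbf x$. Using the point $\mathcal P_{\mathcal K}(\mu\mathbf x)$ gives
$$\|\hat{\mathbf x}-\mu\mathbf x\|_2\le\delta+2\Big\|\frac1m\mathbf A^T\mathcal T_s\mathbf y-\mu\mathbf x\Big\|_V+3\operatorname{dist}(\mu\mathbf x,\mathcal K).$$

Take $T=4\xi\eta^{-1/2}$ for the first claim, and $T=4\min\{\xi\eta^{-1/2},\sigma\eta^{-1/q}\}$ for the second. In both cases $T\sqrt\eta\le4\xi$ and $\mathbb P(|f(g)|>T)\le\eta/16$. By (F5), clipping changes at most $s/2$ entries of $f(\mathbf A\mathbf x)$, except with probability $e^{-s/4}$.

Apply Lemma 3 with $\mathbf b=\bar f(\mathbf A\mathbf x)$ and $\mathbf z=\mathbf 0$, and Lemma 4 with $u=s$. With probability at least $1-9e^{-s/4}$, the $V$-seminorm above is at most
$$\frac{C\xi\omega}{\sqrt m}+4\nu+CT\eta\sqrt\lambda+C\sqrt{p'\eta}\,\big(\|\bar f(g)\|_{L^p}+\xi\big)+|\mu-\bar\mu|.$$

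For the first claim, choose $p$ so that $p'=2\lambda$. Then $\|\bar f(g)\|_{L^p}\le\xi(T/\xi)^{1/p'}\le C\xi$. Using Lemma 5 with $q=2$, each of the last three terms is at most $C\xi\sqrt{\eta\lambda}$.

For the second claim, choose $p=q$. By Lemma 5 and the bound $\eta^{1/2-1/q}\sqrt\lambda\le C_q$, each of those terms is at most $C_q\sigma\sqrt\eta$. ∎

## E. Proofs of the Lower Bounds

### E.1 Proof of Theorem 3

Let $N=\lceil(Lr/(4\delta))^k\rceil$. Since $Lr\ge64\delta$, we have $16\le N\le(Lr/\delta)^k$ and $\log N\ge\frac23k\log(Lr/\delta)$. By volume comparison, $B_2^k(r)$ contains points $\mathbf z_1,\dots,\mathbf z_N$ at mutual distances at least $4\delta/L$.

Fix a unit vector $\mathbf u_0$. On the unit sphere of $\mathbf u_0^\perp$, a cap of Euclidean radius $1$ has normalized measure at most $e^{-(n-1)/8}\le1/N$. This sphere therefore contains points $\mathbf u_1,\dots,\mathbf u_N$ at mutual distances at least $1$.

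With $\beta=2\delta/|\mu|\le1$, define the unit vectors $\mathbf x_j=\sqrt{1-\beta^2}\,\mathbf u_0+\beta\mathbf u_j$. Then
$$2\delta\le\|\mu\mathbf x_i-\mu\mathbf x_j\|_2\le4\delta\qquad(i\ne j).$$
So the map $\mathbf z_j\mapsto\mu\mathbf x_j$ is $L$-Lipschitz. By Kirszbraun's theorem it extends to an $L$-Lipschitz map $G$ on $B_2^k(r)$.

The divergence between any two of the $m$-sample laws is at most $16m\Gamma\delta^2/\mu^2\le\frac14\log N$. An estimate with error below $\delta$ identifies $j$. By Fano's inequality, identification fails with average probability at least $1-\frac14-\frac{\log2}{\log N}\ge\frac12$. ∎

### E.2 Proof of Proposition 1

**(a)** Choose $\tau$ with $\mathbb P(g>\tau)=\eta/16$, so that $\tau\ge c\sqrt\lambda$. Let $f^{(0)}=\operatorname{sign}$ and $f^{(1)}=\operatorname{sign}+\eta^{-1/q}\mathbf 1_{(\tau,\infty)}$. Both are monotone and have $L^q$ norm at most $2$. Their values of $\mu$ differ by
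$$\eta^{-1/q}\,\mathbb E[g\mathbf 1\{g>\tau\}]\ge\tau\eta^{1-1/q}/16.$$
By Markov's inequality, with probability at least $7/8$ the vectors $f^{(0)}(\mathbf A\mathbf x)$ and $f^{(1)}(\mathbf A\mathbf x)$ differ in at most $s/2$ entries. Take $\mathbf y=f^{(0)}(\mathbf A\mathbf x)$.

**(b)** Here $\mu=3$. Only the first $k$ coordinates matter, so we work in $\mathbb R^k$. Let $\mathbf u=\mathbf a_1/\|\mathbf a_1\|_2$, let $\mathbf u'\perp\mathbf u$ be a unit vector determined by $\mathbf a_1$, and set $\mathbf x=(\mathbf u+\mathbf u')/\sqrt2$.

The other rows are independent of $\mathbf x$, and $\mathbb E[\langle\mathbf a_2,\mathbf x\rangle^6\|\mathbf a_2\|_2^2]=15k+90$. Hence
$$\frac1m\mathbf A^T\mathbf y=\frac{\|\mathbf a_1\|_2^4}{2^{3/2}m}\,\mathbf u+3\mathbf x+\mathbf d,\qquad\mathbb E\|\mathbf d\|_2^2\le\frac{15k+99}m.$$
The hypothesis forces $k\ge C^2$. For $C$ large, with probability at least $0.9$ we have $\|\mathbf d\|_2\le1$ and $\|\mathbf a_1\|_2^2\ge k/2$. The coefficient of $\mathbf u$ is then at least $100$, and the other terms have total norm at most $4$. So $\hat{\mathbf x}/3$ is a unit vector within $0.05$ of $\mathbf u$. Since $\|\mathbf u-\mathbf x\|_2>0.76$, we get $\|\hat{\mathbf x}-3\mathbf x\|_2\ge2$.

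**(c)** Let $E\subset\mathbb R$ be a symmetric dense $G_\delta$ set of Lebesgue measure zero. Let $f=0$ on $E$ and $f=\operatorname{sign}$ elsewhere, so that $\mu=\sqrt{2/\pi}$.

Almost surely, each map $\mathbf x\mapsto\langle\mathbf a_i,\mathbf x\rangle$ on the circle is a local homeomorphism away from two points. The preimage of $E$ under each map is thus a dense $G_\delta$ set. By Baire's theorem, some $\mathbf x$ lies in all $m$ preimages. Both $\mathbf x$ and $-\mathbf x$ produce $\mathbf y=\mathbf 0$, so any estimate is at distance at least $\mu$ from one of $\pm\mu\mathbf x$. ∎
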